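\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\title{An elementary derivation of $D_1$-optimal designs\\
for the inverse quadratic regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
A short and self-contained proof is given for the theorem of Dette and Kiss on
local $D_1$-optimal designs in the inverse quadratic regression model. On the
half-line the equioscillating function of the problem is a quadratic
polynomial in the expected response. The optimal support therefore consists of
the point of maximal response and the two points where the response is
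$\sqrt2-1$ times its maximum, and no optimization has to be carried out. A
comparison with the same function settles all cases of a bounded design space.
The proof also shows that the optimal design is unique and gives simpler
formulas for its weights.
\end{quotation}

\section{Introduction}

The inverse quadratic regression model, one of the inverse polynomial models of
Nelder (1966), has expected response
\begin{equation}\label{model}
\eta(u)=\frac{u}{P(u)},\qquad P(u)=\theta_0+\theta_1u+\theta_2u^2,\qquad u\ge0 .
\end{equation}
It describes a response which rises to a single peak and then decays, as for
example in lactation curves [see Landete-Castillejos and Gallego (2000)]. For
$\theta_2=0$ it reduces to the Michaelis--Menten model. An experiment meant to
decide between the two models should estimate $\theta_2$ as precisely as
possible, and a design which does so is called $D_1$-optimal.

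Geometrically spaced designs for this model first appeared in work on the
$D$-criterion [see Cobby, Chapman and Pike (1986) and Haines (1992)]. The main
theorem of Dette and Kiss (2009, Theorem 3.1) gives the local $D_1$-optimal
design on $[0,\infty)$ explicitly and describes its form on bounded intervals.
Their proof starts from a theorem of Kiefer and Wolfowitz (1965), derives three
nonlinear equations for the support points, solves them under the assumption
of geometric spacing, and then verifies the candidate by constructing an
equioscillating function. Bounded intervals require a further analysis of the
criterion as a function of one support point. Dette and Kiss (2012) later
explained the geometric spacing by an invariance property of rational models
with palindromic denominator, which halves the size of the optimization problem.

The proof below avoids this optimization altogether. It rests on the
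observation that both $\eta$ and $\eta^2$ are linear combinations of the
partial derivatives of $\eta$ with respect to the parameters. The
equioscillating function can then be written down by completing a square, and
the only equation to be solved is a quadratic one. The quadratic polynomial in
question is known from two-parameter problems [see Dette, Melas and Pepelyshev
(2004, Example 4.5) and Schorning, Dette, Kettelhake and M\"oller (2017,
Section 4)], where it is composed with a monotone change of variable. Here it
is composed with the two-to-one map $\eta$, which turns its two extremal points
into three.

Section 2 fixes the notation. Section 3 contains the theorem and its proof,
which uses no outside results beyond elementary calculus and linear algebra.
Section 4 applies the same argument to extrapolation and to a second
parameterization.

\section{Preliminaries}

We assume that $\theta_0,\theta_2>0$ and put
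\[
m=\sqrt{\theta_0/\theta_2},\qquad \gamma=\theta_1/\sqrt{\theta_0\theta_2},
\]
so that
\begin{equation}\label{recip}
\frac1{\eta(u)}=\sqrt{\theta_0\theta_2}\,\Big(\frac um+\frac mu+\gamma\Big),
\qquad u>0 .
\end{equation}
We also assume $\gamma>-2$, which says precisely that $P>0$ on $[0,\infty)$
(for $\gamma=-2$ see Remark \ref{degenerate}). The design space is $\U=[s,t]$
with $0\le s<t\le\infty$, where $t=\infty$ stands for $\U=[s,\infty)$.

A design $\xi$ is a finitely supported probability measure on $\U$. For
independent normal errors of constant variance its information matrix is
$M=\int ff^T\,d\xi$, where
\[
f(u)=-\frac{u}{P(u)^2}\,(1,u,u^2)^T
\]
is the gradient of $\eta$ with respect to $\theta$. Let $c=(0,0,1)^T$. Put
$I(\xi)=(c^TM^-c)^{-1}$ if $c\in\operatorname{Range}(M)$ and $I(\xi)=0$
otherwise. A design is local $D_1$-optimal if it maximizes $I$.

The components of $f$ span the space
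\[
V=\Big\{\,g(u)=\frac{u\,p(u)}{P(u)^2}\;:\;p(u)=a_0+a_1u+a_2u^2\,\Big\}.
\]
Every $g\in V$ is smooth on $[0,\infty)$ and vanishes at $0$ and at $\infty$.
With the notation $L(g)=a_2$ we have the standard formula
\begin{equation}\label{var}
I(\xi)=\min\Big\{\int g^2\,d\xi\;:\;g\in V,\ L(g)=1\Big\}.
\end{equation}
Indeed, the right-hand side is the minimum of $a^TMa$ subject to $c^Ta=1$. If
$c=Mb$, the Cauchy--Schwarz inequality gives $1\le(b^TMb)(a^TMa)$, with equality
for $a=b/c^Tb$, and $b^TMb=c^TM^-c$. If $c\notin\operatorname{Range}(M)$, some
$a$ satisfies $Ma=0$ and $c^Ta=1$.

\section{Local $D_1$-optimal designs}

For points $0<u_0<u_1<u_2$ define
\begin{equation}\label{weights}
v_i=\frac{u_i}{\eta(u_i)^2\prod_{j\ne i}|u_i-u_j|},\qquad
v=v_0+v_1+v_2,\qquad w_i=\frac{v_i}{v}.
\end{equation}
The following lemma is the classical link between equioscillation and
$c$-optimality [see Elfving (1952), Hoel and Levine (1964) and Kiefer and
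Wolfowitz (1965)]. We prove it in the form needed here.

\begin{lemma}\label{cert}
Suppose that $\psi\in V$ satisfies $\psi(u_i)=(-1)^i$ at three points
$u_0<u_1<u_2$ of $\U$, and $|\psi|<1$ elsewhere on $\U$. Then the design $\xi^*$
with masses $w_i$ at the points $u_i$ is the unique local $D_1$-optimal design
on $\U$.
\end{lemma}

\begin{proof}
Note that $u_0>0$ because $\psi(0)=0$. By Lagrange interpolation the
coefficient of $u^2$ in $p$ is $\sum_ip(u_i)/\prod_{j\ne i}(u_i-u_j)$. Since
$p(u)=u\,g(u)/\eta(u)^2$, this reads
\begin{equation}\label{lagr}
L(g)=\sum_{i=0}^2(-1)^iv_i\,g(u_i)=v\int\psi g\,d\xi^*,\qquad g\in V .
\end{equation}
In particular $L(\psi/v)=1$. Hence (\ref{var}) gives, for every design $\xi$,
\[
I(\xi)\le v^{-2}\int\psi^2\,d\xi\le v^{-2}.
\]
If $L(g)=1$, then (\ref{lagr}) and the Cauchy--Schwarz inequality give
$1\le v^2\int g^2\,d\xi^*$. Thus $I(\xi^*)\ge v^{-2}$, and $\xi^*$ is optimal.

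For any optimal $\xi$ both displayed inequalities are equalities. So $\xi$ is
concentrated on $\{u_0,u_1,u_2\}$ and $\psi/v$ attains the minimum in
(\ref{var}). The latter implies $\int\psi h\,d\xi=0$ whenever $h\in V$ and
$L(h)=0$. Taking $h=g-L(g)\psi/v$ shows that (\ref{lagr}) also holds with $\xi$
in place of $\xi^*$. As the three values $g(u_i)$ can be prescribed freely,
$\xi=\xi^*$.
\end{proof}

\begin{theorem}\label{main}
Let
\begin{equation}\label{rho}
\rho=1+\frac{2+\gamma}{\sqrt2}
+\sqrt{2(1+\sqrt2)+(2+\sqrt2)\gamma+\frac{\gamma^2}{2}} .
\end{equation}
Model (\ref{model}) has exactly one local $D_1$-optimal design on $\U=[s,t]$.
It has three support points $u_0<u_1<u_2$, and its weights are given by
(\ref{weights}).
\begin{enumerate}
\item[(i)] If $s\le m/\rho$ and $t\ge\rho m$, in particular if $\U=[0,\infty)$,
the design is
\begin{equation}\label{design}
\begin{pmatrix}
m/\rho & m & \rho m\\[1ex]
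\dfrac{2+\sqrt2}{4(1+\rho)} & \dfrac{2-\sqrt2}{4} &
\dfrac{(2+\sqrt2)\rho}{4(1+\rho)}
\end{pmatrix}.
\end{equation}
\item[(ii)] If $s\ge m/\rho$, then $u_0=s$. If $t\le\rho m$, then $u_2=t$.
\end{enumerate}
\end{theorem}

Part (ii) yields the three forms $(s,u_1,u_2)$, $(u_0,u_1,t)$ and $(s,u_1,t)$ of
the support in Theorem 3.1 of Dette and Kiss (2009), according as the first, the
second or both of its hypotheses hold. Remark \ref{same} identifies the weights
in (\ref{design}) with theirs.

\begin{proof}
In step (A) we write down the function required by Lemma \ref{cert} for the
half-line. In (B) we show that such a function exists for every interval, and in
(C) we compare the two.

\medskip\noindent
{\bf (A)} Let $y(u)=\eta(u)/\eta(m)$ and $\kappa=1+\sqrt2$. By (\ref{recip}) we
have $0\le y\le1$ on $[0,\infty)$, with $y=1$ only at $m$. The functions
$\eta=uP/P^2$ and $\eta^2=u\cdot u/P^2$ belong to $V$, and therefore so does
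\begin{equation}\label{phi}
\phi=2\kappa y-\kappa^2y^2=1-(1-\kappa y)^2 .
\end{equation}
From $-\sqrt2\le1-\kappa y\le1$ we see that $|\phi|\le1$ on $[0,\infty)$, that
$\phi=-1$ only at $m$, and that $\phi=1$ exactly where $y=1/\kappa$. By
(\ref{recip}) the last condition is
\begin{equation}\label{quad}
\frac um+\frac mu+\gamma=\kappa(2+\gamma).
\end{equation}
This quadratic equation has the roots $u=m/\rho$ and $u=\rho m$, with $\rho>1$
given by (\ref{rho}). So Lemma \ref{cert} applies to $\phi$ whenever $\U$
contains $m/\rho$ and $\rho m$. At the points $m/\rho,\,m,\,\rho m$ the values of
$\eta^{-2}$ are in the ratio $\kappa^2:1:\kappa^2$, and those of
$u_i/\prod_{j\ne i}|u_i-u_j|$ are in the ratio $1:(1+\rho):\rho$. Hence
\[
v_0:v_1:v_2=\frac{\kappa^2}{1+\rho}:1:\frac{\kappa^2\rho}{1+\rho},
\]
and (i) follows because $1/(1+\kappa^2)=(2-\sqrt2)/4$.

\medskip\noindent
{\bf (B)} Now let $\U$ be arbitrary. We begin with Chebyshev's alternation
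argument [see Karlin and Studden (1966)]. Let $\psi=up/P^2$ maximize $L$ over the
compact set $K=\{g\in V:|g|\le1\text{ on }\U\}$. The sets
$E_\pm=\{u\in\U:\psi(u)=\pm1\}$ are disjoint compact subsets of $(0,\infty)$.

Suppose that no point of $E_-$ lies between two points of $E_+$. Then some monic
quadratic $r$ is negative on $E_+$ and positive on $E_-$: place its zeros just
outside the convex hull of $E_+$, or take $r=u^2+1$ if $E_+$ is empty. Put
$h=ur/P^2$. The closed set $\{u\in\U:\psi(u)h(u)\ge0\}$ misses $E_+\cup E_-$, so
the supremum of $|\psi|$ over it is less than $1$. On the rest of $\U$ the
functions $\psi$ and $h$ have opposite signs. Thus $\psi+\varepsilon h\in K$ for
small $\varepsilon>0$, which contradicts the maximality of $L(\psi)$.
Consequently there are points $u_0<u_1<u_2$ in $\U$ with $\psi(u_i)=(-1)^i$.

The two zeros of $p$ therefore satisfy $u_0<z_1<u_1<z_2<u_2$. On each of the
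intervals
\[
J_0=(0,z_1),\qquad J_1=(z_1,z_2),\qquad J_2=(z_2,\infty)
\]
the function $\psi$ has no zero and tends to $0$ at both ends, so $\psi'$ changes
sign there an odd number of times. But $P^3\psi'=(up)'P-2upP'$ is a polynomial of
degree at most $4$. Hence $\psi'$ changes sign exactly once on each $J_i$, that is,
\begin{equation}\label{uni}
|\psi|\text{ is first strictly increasing and then strictly decreasing on each }J_i .
\end{equation}
It follows that $u_i$ is the only maximum point of $|\psi|$ on the interval
$J_i\cap\U$. So Lemma \ref{cert} applies to $\psi$, which proves the assertions
preceding (i).

\medskip\noindent
{\bf (C)} Write $\psi-\phi=u\,d(u)/P^2$ with $\deg d\le2$. Since $|\phi|\le1$, we
have $(-1)^id(u_i)\ge0$. Outside $[u_0,u_2]$ the Lagrange polynomial
$\ell_i(u)=\prod_{j\ne i}(u-u_j)/(u_i-u_j)$ has the sign $(-1)^i$, so
$d=\sum_id(u_i)\ell_i\ge0$ there. Thus
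\[
\phi\le\psi\qquad\text{on }(0,u_0)\cup(u_2,\infty).
\]
If $u_0>s$, then $u_0$ is a local maximum point of $\psi$, and (\ref{uni}) gives
$\phi\le\psi<1$ on $(0,u_0)$. As $\phi(m/\rho)=1$, this forces $m/\rho\ge u_0>s$.
If $u_2<t$, then in the same way $\phi\le\psi<1$ on $(u_2,\infty)$, and
$\phi(\rho m)=1$ forces $\rho m\le u_2<t$. These are the contrapositives of the
two statements in (ii).
\end{proof}

\begin{remark}\label{same}
Dette and Kiss (2009) state the weights as $w_0=A^2/[(1+\rho)\lambda]$ and
$w_1=B^2/\lambda$ where, in our notation,
\begin{gather*}
A=\theta_0\sqrt{\theta_2}\,(1+\gamma\rho+\rho^2),\qquad
B=\theta_0\sqrt{\theta_2}\,(2+\gamma)\rho,\\
\lambda=\theta_0^2\theta_2
\big(1+6\rho^2+\rho^4+2\gamma^2\rho^2+2\gamma\rho(1+\rho)^2\big).
\end{gather*}
Expanding the squares gives $\lambda=A^2+B^2$, and (\ref{quad}) at $u=\rho m$ says
that $A=\kappa B$. Their weights are therefore those in (\ref{design}). In
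particular, the weight at the peak of the response does not depend on $\theta$.
\end{remark}

\begin{remark}
If only one hypothesis in (ii) holds, the other endpoint may still be a support
point. For example, let $s\ge\rho m$, and let $t$ be the largest support point of
the optimal design on $[s,\infty)$. Then $t>\rho m$, and the same design is
optimal on $[s,t]$ and contains both endpoints. The forms $(s,u_1,u_2)$ and
$(u_0,u_1,t)$ must be read with this understanding.
\end{remark}

\begin{remark}\label{degenerate}
The parameter range in Dette and Kiss (2009) formally includes $\gamma=-2$. Then
$P=\theta_2(u-m)^2$ and $\rho=1$, and the model is defined only if $m\notin\U$.
Part (i) is void, and (ii) says that the endpoint nearest to $m$ is a support
point. This follows from step (B) alone. Lemma \ref{cert} and the construction of
$\psi$ are unchanged, and now $(u-m)^5\psi'$ is a polynomial of degree at most
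$3$. Cut the interval $J_0$ or $J_2$ which contains $m$ at this point, and keep
the part which meets $\U$. On this part $|\psi|$ runs between $0$ and $\infty$, so
$\psi'$ has an even number of sign changes. On the other two intervals the number
is odd as before. The three numbers are therefore $0$, $1$ and $1$. Hence Lemma
\ref{cert} applies again, and $|\psi|$ increases strictly towards $m$ on the cut
interval, so that the support point there is the endpoint of $\U$.
\end{remark}

\section{Further discussion}

The proof of Lemma \ref{cert} uses only that the functional of interest has the
form $\sum_i(-1)^iv_ig(u_i)$, up to a nonzero factor, with some $v_i>0$. Every
such functional leads to a unique optimal design on the same three points. We
give two examples, which correspond to Theorems 3.2--3.4 of Dette and Kiss
(2009).

For extrapolation to a point $x_e>0$ outside $\U$ the functional is
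$g\mapsto g(x_e)$. The formula $p(x_e)=\sum_ip(u_i)\ell_i(x_e)$ shows that it has
the required form, and that the optimal weights are proportional to
$v_i/|x_e-u_i|$.

For the parameterization $\theta_0u/(\theta_1+u+\theta_2u^2)$ with positive
parameters, the gradient spans the space $V$ associated with
$P(u)=\theta_1+u+\theta_2u^2$. Thus the support is described by Theorem
\ref{main} with $m=\sqrt{\theta_1/\theta_2}$ and
$\gamma=1/\sqrt{\theta_1\theta_2}$, and the extrapolation problem is unchanged.
The functional for estimating $\theta_2$ is now proportional to
$a_2-\theta_2a_1$. By Lagrange interpolation the $D_1$-optimal weights are
proportional to $v_i\,(1+\theta_2\sum_{j\ne i}u_j)$, where the $v_i$ are computed
from (\ref{weights}) with the new $P$.

As a numerical check, consider the lactation example of Dette and Kiss (2009),
in which model (\ref{model}) is used on $\U=[1,14]$ with
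$\theta=(2.865,\,2.117,\,0.301)^T\cdot10^{-4}$. Here $m/\rho\approx0.39$ and
$\rho m\approx24.5$, so both endpoints are support points. With their interior
point $3.3561$, formula (\ref{weights}) gives the weights $0.1239$, $0.2884$,
$0.5877$. Dividing by $|21-u_i|$ and normalizing gives $0.0582$, $0.1535$,
$0.7883$ for extrapolation to $x_e=21$. Both triples agree with their Table 5.1.

\section*{References}
\begin{description}
\item Cobby, J. M., Chapman, P. F. and Pike, D. J. (1986). Design of experiments
for estimating inverse quadratic polynomial responses. {\it Biometrics} {\bf 42},
659--664.

\item Dette, H. and Kiss, C. (2009). Optimal experimental designs for inverse
quadratic regression models. {\it Statistica Sinica} {\bf 19}, No.~4. Numbering
refers to arXiv:0809.4938.

\item Dette, H. and Kiss, C. (2012). Optimal designs for rational regression
models. SFB 823 Discussion Paper 5/2012.

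\item Dette, H., Melas, V. B. and Pepelyshev, A. (2004). Optimal designs for a
class of nonlinear regression models. {\it Annals of Statistics} {\bf 32},
2142--2167.

\item Elfving, G. (1952). Optimum allocation in linear regression theory.
{\it Annals of Mathematical Statistics} {\bf 23}, 255--262.

\item Haines, L. M. (1992). Optimal design for inverse quadratic polynomials.
{\it South African Statistical Journal} {\bf 26}, 25--41.

\item Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in
polynomial prediction. {\it Annals of Mathematical Statistics} {\bf 35},
1553--1560.

\item Karlin, S. and Studden, W. J. (1966). {\it Tchebycheff Systems: With
Applications in Analysis and Statistics}. Wiley, New York.

\item Kiefer, J. and Wolfowitz, J. (1965). On a theorem of Hoel and Levine on
extrapolation designs. {\it Annals of Mathematical Statistics} {\bf 36},
1627--1655.

\item Landete-Castillejos, T. and Gallego, L. (2000). Technical note: The ability
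of mathematical models to describe the shape of lactation curves. {\it Journal of
Animal Science} {\bf 78}, 3010--3013.

\item Nelder, J. A. (1966). Inverse polynomials, a useful group of multi-factor
response functions. {\it Biometrics} {\bf 22}, 128--141.

\item Schorning, K., Dette, H., Kettelhake, K. and M\"oller, T. (2017). Optimal
designs for enzyme inhibition kinetic models. arXiv:1709.04952.
\end{description}

\end{document}
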